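# Root-n estimation of convolution kernels in the partially functional autoregressive model with differentiable, non-periodic innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The partially functional autoregressive (pFAR) model explains a curve by circular convolutions of its predecessors and by many scalar covariates. We ask how well the kernels of a stable model can be estimated when the innovation curves do not end at the level where they start. Suppose the innovations have a square-integrable derivative, and their endpoint gap and Fourier coefficients are nondegenerate. For a fixed number of exogenous covariates, least squares in a Sobolev norm then estimates the kernels in $L^2$ at rate $n^{-1/2}$, with a Gaussian limit. It needs no smoothness of the kernels and no truncation. For Gaussian data with $q$ active functions among $P$, a group LASSO version has squared error of order $q\log P/n$. For stationary Gaussian innovations with a regular spectral density, no rougher than the Ornstein–Uhlenbeck process, we find the minimax rate over every Sobolev ball in the model without covariates. It is parametric exactly when the innovations are mean-square differentiable.

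**Keywords:** Boundary effect; Functional time series; High dimensionality; Minimax rate.

## 1 Introduction

Daily profiles of energy demand, prices and pollution are naturally treated as time series of curves. Their serial dependence is described by unknown functions. It is therefore usual to assume that these functions are smooth, to truncate or regularize, and to accept a rate slower than $n^{-1/2}$.

The theory of functional autoregression (Bosq 2000) supports this practice. For an unrestricted operator, Mas (2007) proved that the principal component estimator has no nondegenerate limit in norm. Nonparametric rates for estimation and prediction are given by Caponera and Panaretos (2022) and Mas and Roche (2026), and in high dimensions by Guo and Qiao (2023).

Convolution operators form a more parsimonious class. They have been estimated by Fourier sieves (Mourid and Bensmain 2006; Chen and Li 2017), by splines (Liu et al. 2016) and, with independent data, by ridge regression (Magnani et al. 2025). Chen, Koch and Xu (2019) added high-dimensional scalar covariates, named the result pFAR, and studied the consistency of a penalized Fourier sieve estimator.

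The sharpest comparable result that we know concerns the spherical model of Caponera and Marinucci (2021). There, Durastanti and Vidotto (2026) show that the minimax squared error over a Sobolev class of order $s$ is $n^{-2s/(2s+1)}$ when the innovations are independent across harmonic degrees. They remark that a joint estimator could exploit dependence between degrees, and claim no lower bound in that case.

On an interval, such dependence arises as soon as an innovation curve ends at a different level from where it starts. The convolution in pFAR wraps the interval into a circle, so this gap becomes a jump, which enters every Fourier coefficient. Our question is whether the jump makes the kernels harder or easier to estimate.

It can make them much easier. For a periodic kernel $\beta$ and a curve $g$ with a square-integrable derivative,
$$(\beta*g)'=\{g(0)-g(1)\}\,\beta+\beta*g' .$$
Yesterday's gap thus places an unsmoothed copy of the kernel in today's derivative.

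Several ingredients are classical. Subtracting a linear function to speed up a Fourier series is described by Lanczos (1966). Differentiating a convolution equation to obtain one of the second kind is used in Laplace deconvolution (Abramovich et al. 2013). Correlated errors improve systems of regressions (Zellner 1962), rough inputs help operator learning (de Hoop et al. 2023), and Sobolev state spaces appear in Mas (2007). In an autoregression, however, the input is built from the same innovations as the noise. The point here is that the jump can be removed from the response while it is kept in the regressor.

We obtain four results for stable models of fixed order. 1) An oracle inequality for Gaussian data. For differentiable innovations with nondegenerate gap and Fourier coefficients, it has the order of a LASSO with scalar coefficients. The restricted eigenvalue property, which Chen et al. (2019) assume for their design, is proved for ours. 2) A central limit theorem in $L^2$ for such innovations and fixed dimension, under second moments only. 3) A description, without covariates, of why ordinary Fourier least squares misses this rate: its leading stochastic error is a single spike. 4) Matching minimax bounds, without covariates, for a class of stationary Gaussian innovations. They show where the transition to the parametric rate occurs.

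Section 2 sets up the model and the estimator. Section 3 states the theorems, Section 4 specializes them to Matérn innovations, and Section 5 concludes. All proofs are in the supplementary material that follows.

## 2 The pFAR model with an endpoint gap

### 2.1 The pFAR model

Write $\|\cdot\|$ for the norm of $L^2=L^2[0,1]$ and $g[k]=\int_0^1g(\tau)e^{-2\pi ik\tau}d\tau$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ the $\ell_1$ norm. Kernels are extended periodically, as in the Fourier expansion of Chen et al. (2019). For $\beta,g\in L^2$, the function $(\beta*g)(\tau)=\int_0^1\beta(\tau-u)g(u)du$ is then continuous and periodic, and $(\beta*g)[k]=\beta[k]g[k]$.

The model is
$$Y_t=\sum_{j=1}^p\beta_j*Y_{t-j}+\sum_{\ell=1}^d\gamma_\ell\,z_{t-1,\ell}+\varepsilon_t ,\tag{1}$$
with real-valued functions and covariates. We observe $Y_{1-p},\dots,Y_n$ from the causal stationary solution, together with $z_0,\dots,z_{n-1}$. The order $p$ is fixed, $d$ may exceed $n$, and $P=p+d$.

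Let $\Theta_K$ be the space of real trigonometric polynomials of degree at most $K$, and $\Pi_K$ the projection onto it. We allow $K=\infty$, with $\Theta_\infty=L^2$.

### 2.2 Fourier expansion and the gap

For a continuous function $g$ define
$$\Delta g=g(0)-g(1),\qquad x_k(g)=w_k\,g[k],\qquad r_k(g)=x_k(g)-\Delta g,$$
where $w_0=1$ and $w_k=2\pi ik$ for $k\neq0$. Put
$$\|g\|_{(K)}^2=(\Delta g)^2+\sum_{|k|\le K}|r_k(g)|^2 .$$

Let $W$ be the space of absolutely continuous functions with derivative in $L^2$, without boundary conditions. For $g\in W$, integration by parts gives $r_k(g)=g'[k]$ when $k\ne0$, and $g'[0]=-\Delta g$. Hence
$$\|g\|_W^2:=\|g\|_{(\infty)}^2=\|g'\|^2+(g[0]-\Delta g)^2$$
defines a norm equivalent to the usual Sobolev norm, and $|x_k(g)|\le\sqrt2\|g\|_W$.

The function $3/2-\tau$ has gap one and all $r_k$ equal to zero. Subtracting a multiple of it shows that a continuous $g$ lies in $W$ exactly when $\|g\|_{(\infty)}<\infty$. Let $W_K$ be the span of $\Theta_K$ and this linear function, with $W_\infty=W$.

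Set
$$J_t=\Delta Y_t,\quad R_{tk}=r_k(Y_t),\quad X_{tk}=J_t+R_{tk},\quad \xi_t=\Delta\varepsilon_t,\quad e_{tk}=r_k(\varepsilon_t).$$
A convolution has no gap, so $r_k(\beta*g)=\beta[k]x_k(g)$. Model (1) becomes
$$J_t=\sum_\ell\Delta\gamma_\ell\,z_{t-1,\ell}+\xi_t,\tag{2}$$
$$R_{tk}=\sum_j\beta_j[k]X_{t-j,k}+\sum_\ell r_k(\gamma_\ell)z_{t-1,\ell}+e_{tk}.\tag{3}$$
The regressors in (3) contain the lagged gaps at every frequency, while the current gap has been removed from the errors. We measure what remains by
$$v_k=E|e_{tk}|^2,\qquad V_K=1+\sum_{|k|\le K}v_k .$$
We also write $U_{tk}=(X_{t-1,k},\dots,X_{t-p,k},z_{t-1}^\top)^\top$, $\hat\Sigma_k=n^{-1}\sum_{t=1}^n\bar U_{tk}U_{tk}^\top$ and $\Sigma_k=E\hat\Sigma_k$.

### 2.3 Estimation via Sobolev least squares

Let $(\hat\beta,\hat\gamma)$ minimize
$$\frac1{2n}\sum_{t=1}^n\Big\|Y_t-\sum_jb_j*Y_{t-j}-\sum_\ell c_\ell z_{t-1,\ell}\Big\|_{(K)}^2+\lambda\Big(\sum_j\|b_j\|+\sum_\ell\|c_\ell\|_W\Big)\tag{4}$$
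over $b_j\in\Theta_K$ and $c_\ell\in W_K$. The penalty is the group LASSO of Yuan and Lin (2006), with one group per function.

If $\lambda>0$ and $V_K<\infty$, then under the conditions below the criterion is almost surely continuous, convex and coercive on a Hilbert space, so a minimizer exists. If $\lambda=0$, the estimator is ordinary least squares in (2) and in each equation (3).

## 3 Asymptotic Properties

We use three conditions, with a constant $M\ge2$.

**C1.** $\sum_j\|\beta_j\|\le M$ and $\sum_\ell\|\gamma_\ell\|_W^2\le M^2$. The polynomials $A_k(\zeta)=1-\sum_j\beta_j[k]\zeta^j$ satisfy $|A_k(\zeta)|\ge1/M$ for $|\zeta|\le1$ and all $k$.

**C2.** The $\varepsilon_t$ are IID centered continuous curves with $E\xi_t^2\le M$ and $1/M\le E|x_k(\varepsilon_t)|^2\le M$ for all $k$.

**C3.** The process $(z_t)$ is centered, strictly stationary, ergodic and independent of $(\varepsilon_t)$. For all finite sequences $h_t\in\mathbb C^d$,
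$$M^{-1}\sum_t|h_t|^2\le E\Big|\sum_th_t^\top z_t\Big|^2\le M\sum_t|h_t|^2 .$$

C1 asks for stability but for no smoothness of the kernels. C3 bounds the spectral density of the covariates above and below.

Under C2, $V_\infty<\infty$ is equivalent to $E\|\varepsilon_t\|_W^2<\infty$. Whenever this moment is finite, $E|x_k(\varepsilon_t)|^2\to E\xi_t^2$ as $|k|\to\infty$. The bounds in C2 then hold for some $M$ exactly when the gap and every Fourier coefficient have positive variance.

**Theorem 3.1.** *Assume C1–C3, with $(\varepsilon_t)$ and $(z_t)$ Gaussian. Suppose that at most $q\ge1$ of the $P$ functions $\beta_j,\gamma_\ell$ are nonzero. Let $K\le\infty$ satisfy $V_K<\infty$, and let $y\ge1$. There is a constant $C$, depending only on $p$ and $M$, such that if*
$$n\ge Cq\{y+\log(PV_K)\},\qquad \lambda\ge C\sqrt{V_K(y+\log P)/n},$$
*then with probability at least $1-Ce^{-y}$ every minimizer of (4) satisfies*
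$$\sum_j\|\hat\beta_j-\Pi_K\beta_j\|^2+\sum_\ell\|\hat\gamma_\ell-\gamma_\ell\|_{(K)}^2\le Cq\lambda^2 .$$

When $E\|\varepsilon_t\|_W^2<\infty$ we may take $K=\infty$. There is then no approximation error, and the smallest admissible $\lambda$ gives a squared error of order $q(y+\log P)/n$. This is the usual order for $P$ scalar coefficients (Bickel et al. 2009), although each coefficient here is a function.

In fixed dimension, neither the penalty nor Gaussianity is needed.

**Theorem 3.2.** *Fix a model satisfying C1–C3 and $E\|\varepsilon_t\|_W^2<\infty$. Take $K=\infty$ and $\lambda=0$.*

*(a) With probability tending to one, (4) has a unique minimizer. Moreover, $\sqrt n(\hat\beta-\beta,\hat\gamma-\gamma)$ converges in distribution in $(L^2)^p\times W^d$ to a centered Gaussian element. The coefficients of the $k$-th equation (3) have limiting covariance $v_k\Sigma_k^{-1}$.*

*(b) Let $d=0$, and replace each curve by its linear interpolant at $0,1/G,\dots,1$, where $G=G_n\to\infty$. The resulting estimator has $L^2$ error $O_P(n^{-1/2}+\eta_G)$, where*
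$$\eta_G^2=\sum_{j,k}|\beta_j[k]|^2\min\{1,(1+|k|)^2/G^2\}\longrightarrow0 .$$

Part (a) is compatible with the impossibility result of Mas (2007), which concerns an unrestricted operator. Part (b) shows that exact derivatives are not needed: the stochastic term does not grow with the number of grid points.

We next consider ordinary least squares on the Fourier sieve. For $d=0$, let $\tilde\beta^K$ minimize $\sum_t\|Y_t-\sum_jb_j*Y_{t-j}\|^2$ over $\Theta_K^p$. Let $D_K(\tau)=\sum_{|k|\le K}e^{2\pi ik\tau}$ be the Dirichlet kernel.

**Theorem 3.3.** *Under the conditions of Theorem 3.2 with $d=0$, let $\hat\alpha$ be the least squares coefficient of $J_t$ on $J_{t-1},\dots,J_{t-p}$. Then $\sqrt n\,\hat\alpha\Rightarrow N(0,I_p)$ and*
$$\sup_{K<\infty}\sum_j\|\tilde\beta_j^K-\Pi_K\beta_j-\hat\alpha_jD_K\|^2=O_P(n^{-1}).$$
*Consequently, for every deterministic sequence $K\to\infty$,*
$$\frac n{2K+1}\sum_j\|\tilde\beta_j^K-\Pi_K\beta_j\|^2\Rightarrow\chi_p^2 .$$

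The familiar variance of order $K/n$ is therefore carried by one spike per lag. Unless all kernels are trigonometric polynomials, no deterministic choice of $K$ makes $\tilde\beta^K$ root-$n$ consistent.

Finally we ask whether differentiability is necessary. For this we consider the following innovations.

**C4.** The $\varepsilon_t$ are independent copies of the restriction to $[0,1]$ of a centered stationary Gaussian process with covariance $\int e^{i\omega u}f(\omega)d\omega$. For some constants $C_f,b$ and all real $\omega,u$,
$$0<f(\omega)\le\frac{C_f}{1+\omega^2},\qquad f(\omega+u)\le C_f(1+|u|)^bf(\omega).$$

The first bound says that the process is no rougher than the Ornstein–Uhlenbeck process. We show in the supplement that C4 implies C2.

Let $d=0$ and $s\ge0$. Let $\mathcal B_s$ consist of the kernels satisfying C1 and $\sum_{j,k}(1+|k|)^{2s}|\beta_j[k]|^2\le M^2$, so that $\mathcal B_0$ imposes C1 only. For a given innovation law, define
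$$\mathcal R_n(s)=\inf_{\check\beta}\sup_{\beta\in\mathcal B_s}E\sum_j\|\check\beta_j-\beta_j\|^2,$$
where the infimum is over all estimators.

**Theorem 3.4.** *(a) Assume C4 and put $N_K=\sum_{k=1}^Kk^2f(2\pi k)$. Then*
$$\mathcal R_n(s)\asymp\inf_{1\le K\le\infty}\Big\{\frac{N_K}n+K^{-2s}\Big\},$$
*where the last term is zero for $K=\infty$, and the constants depend only on $f,p,M,s$. In particular, for each $s\ge0$,*
$$\mathcal R_n(s)\asymp n^{-1}\quad\Longleftrightarrow\quad\int\omega^2f(\omega)d\omega<\infty .$$
*If the integral is infinite, $\mathcal R_n(0)$ is bounded away from zero.*

*(b) Suppose instead that the innovations are IID centered Gaussian elements of $L^2$ with mutually independent sine and cosine coefficients. Then $\mathcal R_n(s)\ge cn^{-2s/(2s+1)}$ for some $c>0$, whatever the variances of these coefficients.*

The integral in (a) is finite exactly when the innovations are mean-square differentiable. Part (b) is the analogue on the circle of the lower bound of Durastanti and Vidotto (2026). We include it to show that smooth innovations alone do not give the parametric rate.

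## 4 Matérn Innovations

The density $f(\omega)=(1+\omega^2)^{-\nu-1/2}$ satisfies C4 for $\nu\ge1/2$. The sum $N_K$ is of order $K^{2-2\nu}$ for $\nu<1$, of order $\log(K+1)$ for $\nu=1$, and bounded for $\nu>1$. Theorem 3.4 gives Table 1.

| Innovation smoothness | $s=0$ | $s>0$ |
|---|---|---|
| $\nu=1/2$ (Ornstein–Uhlenbeck) | $1$ | $n^{-2s/(2s+1)}$ |
| $1/2<\nu<1$ | $1$ | $n^{-s/(s+1-\nu)}$ |
| $\nu=1$ | $1$ | $(\log n)/n$ |
| $\nu>1$ | $1/n$ | $1/n$ |

Table 1: Order of the minimax squared error for kernels of smoothness $s$.

Take $\nu=3/2$, for example. The kernels are then estimable uniformly over $\mathcal B_0$ with squared error of order $1/n$. Now replace the innovation by its periodic counterpart, with independent Gaussian sine and cosine coefficients of variances $f(2\pi k)$. By part (b), the minimax risk over $\mathcal B_0$ no longer tends to zero.

## 5 Conclusion

For differentiable, nondegenerate innovations, the endpoint gap makes the pFAR kernels estimable at the parametric rate. It suffices to measure residuals in a Sobolev norm without periodic boundary conditions. Within the class C4, differentiability is also necessary.

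The gain relies on the circular structure of (1). Equation (2) offers a check, since the gaps must be serially independent once the covariates are removed. With $E\xi_t^2>0$, this excludes stationary records in which consecutive curves join continuously. We have not treated measurement error, growing $p$ or two-layer penalties. We make no claim of asymptotic efficiency or of empirical performance.

## SUPPLEMENTARY MATERIAL

In S.1 and S.2, constants depend only on $p$ and $M$ and may change between lines. Let $\mathcal F_t$ be generated by the whole covariate process and by $\varepsilon_u$, $u\le t$.

### S.1 Second-order bounds

For a centered stationary complex process $Z$, let
$$\mathcal M(Z)=\sup\Big\{\big(E|\textstyle\sum_tc_tZ_t|^2\big)^{1/2}:\ \sum_t|c_t|^2\le1\Big\},$$
the supremum being over finite sequences. This seminorm is invariant under shifts and conjugation. A linear filter multiplies it by at most the supremum of the modulus of its transfer function.

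**Lemma S1.** *Under C1–C3, (1) has a causal stationary solution with continuous curves. There are constants $C_1,C,\kappa>0$ such that, for all $k$ and $K$:*

*(i) $\mathcal M(J)$, $\mathcal M(X_{\cdot k})$ and $\mu_k:=\mathcal M(R_{\cdot k})$ are at most $C_1$;*

*(ii) $\sum_{|k|\le K}\mu_k^2\le CV_K$;*

*(iii) $\Sigma_k\succeq\kappa I$.*

*Proof.* With $B$ the backshift operator, (1) at frequency $k$ has the causal solution
$$X_{tk}=A_k(B)^{-1}\Big\{x_k(\varepsilon_t)+\sum_\ell x_k(\gamma_\ell)z_{t-1,\ell}\Big\}.\tag{5}$$
Since $\sum_\ell|x_k(\gamma_\ell)|^2\le2M^2$, we get $\mathcal M(X_{\cdot k})\le C$. Thus $E|Y_t[k]|^2\le C|w_k|^{-2}$, and these coefficients define an $L^2$ solution. The right side of (1) is a continuous version of it.

Equation (2) gives $\mathcal M(J)\le C$, and (i) follows. Equation (3) gives
$$\mu_k^2\le C\Big\{\sum_j|\beta_j[k]|^2+\sum_\ell|r_k(\gamma_\ell)|^2+v_k\Big\},$$
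which proves (ii).

For (iii), write $h=(h_Y,h_z)\in\mathbb C^p\times\mathbb C^d$, so that $h^*\Sigma_kh=E|h^\top U_{tk}|^2$. By (5), $h^\top U_{tk}$ is a sum of two independent centered terms, one driven by $\varepsilon$ and one by $z$. The first is the white noise $x_k(\varepsilon_t)$ passed through the filter $\sum_{j\le p}h_j\zeta^j/A_k(\zeta)$. Since $|A_k|\le1+M$ on the unit circle,
$$h^*\Sigma_kh\ge\frac{|h_Y|^2}{M(1+M)^2}.$$
The triangle inequality also gives $(h^*\Sigma_kh)^{1/2}\ge M^{-1/2}|h_z|-C|h_Y|$. The two bounds together prove (iii). ∎

In particular, $V_\infty<\infty$ implies $E\|Y_t\|_W^2<\infty$.

### S.2 Proof of Theorem 3.1

The outline follows Bickel et al. (2009) and Basu and Michailidis (2015). The additional difficulty is to control infinitely many Gram matrices at once.

**Lemma S2.** *Assume C1–C3, Gaussianity and $V_K<\infty$. Let $y\ge1$, $L=y+\log(PV_K)$ and $n\ge CL$. On an event $\Omega$ of probability at least $1-Ce^{-y}$,*
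$$|h^*(\hat\Sigma_k-\Sigma_k)h|\le\frac\kappa2|h|^2+\frac{CL}n|h|_1^2\qquad\text{for all }|k|\le K,\ h\in\mathbb C^P.$$

*Proof.* Let $g_1,\dots,g_n$ be IID standard normal and $a_t\ge0$. Laurent and Massart (2000, Lemma 1) show that $|\sum a_t(g_t^2-1)|\le2|a|\sqrt u+2u\max_ta_t$ with probability at least $1-2e^{-u}$. The covariance matrix of $n$ consecutive values of a real process $Z$ has norm at most $\mathcal M(Z)^2$. Normalizing, splitting into real and imaginary parts and polarizing, we obtain for centered, jointly stationary Gaussian processes $Z,\tilde Z$ that
$$\Big|\frac1n\sum_t(Z_t\tilde Z_t-EZ_t\tilde Z_t)\Big|\le C\mathcal M(Z)\mathcal M(\tilde Z)\Big(\sqrt{\frac un}+\frac un\Big)\tag{6}$$
with probability at least $1-Ce^{-u}$.

*Entries involving a lag.* Substitute $X_{tk}=J_t+R_{tk}$ in the first $p$ rows of $\hat\Sigma_k-\Sigma_k$. Products containing only $J$ and $z$ do not depend on $k$, and we apply (6) to them with $u=L$.

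Every other product contains a factor $R_{\cdot k}$ or its conjugate, and vanishes if $\mu_k=0$. Otherwise we apply (6) with
$$u_k=L+2\log(C_1/\mu_k).$$
The function $\mu\log(C_1/\mu)$ is bounded on $(0,C_1]$, and $1\le L\le n$. Hence all these entries are at most $\eta=C\sqrt{L/n}$ in modulus. By Lemma S1(ii), the total failure probability is at most
$$CPe^{-L}\Big(1+\sum_{|k|\le K}\mu_k^2\Big)\le Ce^{-y}.$$
The first $p$ rows and columns therefore contribute to the quadratic form at most
$$2\eta|h_Y|_1|h|_1\le2\eta\sqrt p\,|h||h|_1\le\frac\kappa4|h|^2+\frac{4p\eta^2}\kappa|h|_1^2 .$$

*The covariate block.* Suppose $d\ge1$. The remaining block $\Gamma$ does not depend on $k$. Let $m=\lfloor c_1n/L\rfloor\ge1$, where $c_1\le1/8$ is chosen below. Take a $1/4$-net of the unit sphere of each coordinate subspace of $\mathbb R^d$ of dimension $\min(m,d)$. At most $(9d)^m$ points are needed in total.

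Apply (6) to the projections of $z_{t-1}$ on each pair of net points, with
$$u=L+2m\log(9d)\le8mL\le8c_1n .$$
Except with probability $Ce^{-L}$, every submatrix of $\Gamma$ with at most $m$ rows and $m$ columns then has operator norm at most $C\sqrt{c_1}$.

Sort the entries of $h_z$ by decreasing modulus and cut them into blocks of length $m$. The Euclidean norms of the blocks sum to at most $|h_z|+|h_z|_1/\sqrt m$. Hence
$$|h_z^*\Gamma h_z|\le C\sqrt{c_1}\,(|h_z|^2+|h_z|_1^2/m).$$
Choose $c_1$ so that $C\sqrt{c_1}\le\kappa/4$, and use $1/m\le2L/(c_1n)$. ∎

We treat (2) as one more equation, with index $\circ$, by setting
$$R_{t\circ}=J_t,\qquad U_{t\circ}=(0,z_{t-1}^\top)^\top,\qquad e_{t\circ}=\xi_t,\qquad v_\circ=E\xi_t^2 .$$
Let $\mathcal I=\{\circ\}\cup\{k:|k|\le K\}$ and $S_k=n^{-1}\sum_t\bar U_{tk}e_{tk}$. For any family $\delta=(\delta_k)_{k\in\mathcal I}$ in $\mathbb C^P$, let $\delta^a$ be the sequence of its $a$-th coordinates. Norms of such families and sequences are $\ell^2$ norms.

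**Lemma S3.** *Under the conditions of Lemma S2, $\max_a\|S^a\|^2\le CV_K(y+\log P)/n$ on $\Omega$, outside an event of probability $e^{-y}$.*

*Proof.* We use the method of mixtures (de la Peña et al. 2009). Fix $a$ and a finite subset of $\mathcal I$. Let $Z$ be the vector of real and imaginary parts of the corresponding entries of $nS^a$. Its $t$-th summand is centered Gaussian given $\mathcal F_{t-1}$. Let $Q$ be the sum of the conditional covariance matrices.

On $\Omega$ the diagonal entries of all $\hat\Sigma_k$ are bounded, so
$$\operatorname{tr}Q\le\sum_{k\in\mathcal I}v_k\sum_t|U_{tk}^a|^2\le CnV_K=:H .$$
Successive conditioning gives $E\exp(g^\top Z-g^\top Qg/2)=1$ for each fixed $g$. Integrating over $g\sim N(0,I/H)$ yields
$$E\Big[\det(I+Q/H)^{-1/2}\exp\{\tfrac12Z^\top(HI+Q)^{-1}Z\}\Big]=1 .$$
On $\Omega$ the integrand is at least $\exp\{|Z|^2/(4H)-1/2\}$. Therefore
$$\mathbb P\big(\Omega,\ |Z|^2>4H(u+\tfrac12)\big)\le e^{-u}.$$
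Let the finite subset increase to $\mathcal I$, take $u=y+\log P$, and sum over $a$. ∎

*Proof of Theorem 3.1.* Put $\theta_k=((\beta_j[k])_j,(r_k(\gamma_\ell))_\ell)$ and $\theta_\circ=(0,(\Delta\gamma_\ell)_\ell)$. Then $R_{tk}=\theta_k^\top U_{tk}+e_{tk}$ for $k\in\mathcal I$. The family $\theta$ represents a feasible point of (4). In these coordinates, the criterion at a feasible point $\vartheta$ is
$$\frac1{2n}\sum_t\sum_{k\in\mathcal I}|R_{tk}-\vartheta_k^\top U_{tk}|^2+\lambda\sum_a\|\vartheta^a\| .$$

Let $\delta=\hat\theta-\theta$, let $\mathcal S$ be the set of active functions, and put $\mathcal Q=n^{-1}\sum_{t,k}|\delta_k^\top U_{tk}|^2$. We work on the event of Lemmas S2 and S3, where $\max_a\|S^a\|\le\lambda/2$. Comparing the criterion at $\hat\theta$ and at $\theta$ gives
$$\tfrac12\mathcal Q\le\tfrac32\lambda\sum_{a\in\mathcal S}\|\delta^a\|-\tfrac12\lambda\sum_{a\notin\mathcal S}\|\delta^a\| .\tag{7}$$
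Thus $\sum_a\|\delta^a\|\le4\sqrt q\|\delta\|$. By Minkowski's inequality,
$$\sum_k|\delta_k|_1^2\le\Big(\sum_a\|\delta^a\|\Big)^2\le16q\|\delta\|^2 .$$

Apply Lemmas S1(iii) and S2 to each $\delta_k$. For $k=\circ$ use $\hat\Sigma_0$, which is valid because the first $p$ entries of $\delta_\circ$ vanish. Summing over $k$, and using the condition on $n$,
$$\mathcal Q\ge(\kappa/2-CqL/n)\|\delta\|^2\ge\kappa\|\delta\|^2/4 .$$
With (7) this gives $\|\delta\|\le12\sqrt q\,\lambda/\kappa$. The left side of the asserted inequality equals $\|\delta\|^2$. ∎

### S.3 Proofs of Theorems 3.2 and 3.3

Constants may now depend on the fixed model. Let $U_{t\infty}=(J_{t-1},\dots,J_{t-p},z_{t-1}^\top)^\top$, with sample Gram matrix $\hat\Sigma_\infty$. By Lemma S1, $\varrho_t^2=\sum_{k\in\mathbb Z}|U_{tk}-U_{t\infty}|^2$ has finite mean.

Consider the matrix sequence
$$(\bar U_{tk}U_{tk}^\top-U_{t\infty}U_{t\infty}^\top)_{k\in\mathbb Z}.$$
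Its $\ell^2$ norm is at most $2|U_{t\infty}|\varrho_t+\varrho_t^2$, which is integrable. It is stationary and ergodic in $t$, because an IID process and an independent ergodic process are jointly ergodic. Apply the ergodic theorem in Hilbert space to this sequence, and the ordinary ergodic theorem to $\hat\Sigma_\infty$. This gives
$$\sup_k\|\hat\Sigma_k-\Sigma_k\|=o_P(1),\qquad\sum_k\|\hat\Sigma_k-\hat\Sigma_\infty\|^2=O_P(1).\tag{8}$$

*Proof of Theorem 3.2(a).* By (8), with probability tending to one $\hat\Sigma_k\succeq\kappa I/2$ for all $k$. The unique least squares solution then satisfies $\hat\theta_k-\theta_k=\hat\Sigma_k^{-1}S_k$. For $k=\circ$, only the covariate block is used.

The sequences $(\bar U_{tk}e_{tk})_{k\in\mathcal I}$ are stationary ergodic martingale differences. Since $e_{tk}$ is independent of $\mathcal F_{t-1}$,
$$nE|S_k|^2=v_kE|U_{tk}|^2\le Cv_k .\tag{9}$$
Hence $S\in\ell^2$ almost surely, and the solution belongs to $(L^2)^p\times W^d$.

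Square-integrable stationary ergodic martingale differences satisfy the central limit theorem (Billingsley 1961). So every finite set of coordinates of $\sqrt nS$ has a centered Gaussian limit. By (9), the coordinates with $|k|>m$ have total second moment at most $C\sum_{|k|>m}v_k$, which tends to zero uniformly in $n$. Thus $\sqrt nS$ has a Gaussian limit in $\ell^2$, whose $k$-th block has covariance $v_k\Sigma_k$.

By (8), the block-diagonal operator $(\hat\Sigma_k^{-1})$ converges in probability, in operator norm, to the bounded operator $(\Sigma_k^{-1})$. Slutsky's lemma finishes the proof. ∎

*Proof of Theorem 3.2(b).* Let $I_G$ denote interpolation, and let $\mathcal A_G$ denote averaging over the grid cells. For $g\in W$, the error $\tilde g=g-I_Gg$ satisfies
$$\Delta\tilde g=0,\qquad\tilde g'=(1-\mathcal A_G)g',\qquad\|\tilde g\|\le\|\tilde g'\|/G .$$
Hence $\|\tilde g\|_W\le\sqrt2\|(1-\mathcal A_G)g'\|$, which is at most $\sqrt2\|g\|_W$ and tends to zero. Also
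$$|x_k(\tilde g)|\le C\min\{1,(1+|k|)/G\}\|g\|_W,$$
so $\|\beta_j*\tilde g\|_W\le C\eta_G\|g\|_W$.

Next let $\phi=(\beta_j*g)'$, for which $|\phi[k]|\le\sqrt2|\beta_j[k]|\|g\|_W$. The Poincaré inequality on each cell gives
$$\|(1-\mathcal A_G)\phi\|\le\|(1-\Pi_G)\phi\|+G^{-1}\|(\Pi_G\phi)'\|\le C\eta_G\|g\|_W .$$
Combining the two estimates, $\|I_G(\beta_j*g)-\beta_j*I_Gg\|_W\le C\eta_G\|g\|_W$. Therefore
$$I_GY_t=\sum_j\beta_j*I_GY_{t-j}+I_G\varepsilon_t+u_t,\qquad\|u_t\|_W\le C\eta_G\sum_j\|Y_{t-j}\|_W .$$

Let $U_{tk}^G$ be the regressors computed from the interpolants. By dominated convergence, $E\sup_k|U_{tk}^G-U_{tk}|^2\to0$. With (8), their Gram matrices are all at least $\kappa I/2$ with probability tending to one.

It remains to bound the score. The part due to $I_G\varepsilon_t$ has expected squared norm at most $CE\|I_G\varepsilon_t\|_W^2/n\le C/n$, as in (9). The part due to $u_t$ has norm at most $n^{-1}\sum_t\sup_k|U_{tk}^G|\,\|u_t\|_W$, whose mean is $O(\eta_G)$. ∎

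*Proof of Theorem 3.3.* The Fourier coefficients of $\tilde\beta^K$ are obtained by regressing $X_{tk}=R_{tk}+J_t$ on $U_{tk}$. Since $d=0$, we have $J_t=\xi_t$. Put $T_k=n^{-1}\sum_t\bar U_{tk}\xi_t$, including $k=\infty$. With probability tending to one,
$$\tilde\beta^K[k]=\hat\beta[k]+\hat\Sigma_k^{-1}T_k\quad(|k|\le K),\qquad\hat\alpha=\hat\Sigma_\infty^{-1}T_\infty,$$
where $\hat\beta$ is the estimator of Theorem 3.2(a). The $\xi_t$ are IID with positive finite variance, so the martingale central limit theorem gives $\sqrt n\hat\alpha\Rightarrow N(0,I_p)$.

Now
$$\hat\Sigma_k^{-1}T_k-\hat\alpha=\hat\Sigma_k^{-1}\{(T_k-T_\infty)-(\hat\Sigma_k-\hat\Sigma_\infty)\hat\alpha\}.$$
Martingale orthogonality gives $\sum_kE|T_k-T_\infty|^2=E\varrho_t^2\,E\xi_t^2/n$. Together with (8), this shows that $\sum_{k\in\mathbb Z}|\hat\Sigma_k^{-1}T_k-\hat\alpha|^2=O_P(1/n)$. Theorem 3.2(a) now gives the first display. The second follows from $\|D_K\|^2=2K+1$. ∎

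### S.4 Proof of Theorem 3.4

Constants may now depend on $f,p,M,s$. Write $\psi_n$ for the infimum in the theorem.

*Step 1: C4 implies C2 and $V_K\le CN_{2K}$.* The upper bound on $f$ gives $E|\varepsilon_t(\tau)-\varepsilon_t(u)|^2\le C|\tau-u|$. The Gaussian process therefore has continuous paths.

Let $F(\omega)=4\sin^2(\omega/2)/\omega^2$. For $g(\tau)=e^{i\omega\tau}$ we have $|g[k]|^2=F(\omega-2\pi k)$, and $r_k(g)=i\omega g[k]$ when $k\neq0$. The spectral representation gives
$$E|\varepsilon_t[k]|^2=\int F(\omega-2\pi k)f(\omega)d\omega,$$
and, for $k\ne0$,
$$v_k=\int F(\omega-2\pi k)\,\omega^2f(\omega)d\omega .$$
Since $\omega^2f$ is bounded and $F$ is integrable, the $v_k$ are bounded, and hence so are the $E|x_k(\varepsilon_t)|^2$. Moreover, $|w_k|^2F(\omega-2\pi k)\ge c>0$ for $\omega\in[1,2]$ and all $k$. This proves C2, after enlarging $M$ in the lemmas if necessary.

By Parseval's identity, $\sum_kF(\omega-2\pi k)=1$. For $|\omega|>4\pi K$ and $|k|\le K$, we have $F(\omega-2\pi k)\le16/\omega^2$. Hence, for $1\le K<\infty$,
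$$V_K\le C+\int_{|\omega|\le4\pi K}\omega^2f+32K\int_{|\omega|>4\pi K}f\le CN_{2K}.$$
The last step uses three facts: $f(\omega)\asymp f(2\pi k)$ when $|\omega-2\pi k|\le2\pi$, the tail integral is $O(1/K)$, and $N_1>0$. The bound extends to $K=\infty$ by monotonicity. The first fact also shows that $N_\infty<\infty$ exactly when $\int\omega^2f<\infty$.

*Step 2: upper bound.* We show that $\mathcal R_n(s)\le C(N_{2K}/n+K^{-2s})$ for $1\le K\le\infty$. If $N_{2K}>n$, or if $n$ is below a fixed constant, the zero estimator achieves this.

Otherwise use (4) with $\lambda=0$, set to zero if there is no unique minimizer. Project it onto the ball of radius $M$ in $(L^2)^p$. The projection does not increase the error, and it bounds the loss by $4M^2$.

Apply Lemma S2 with $y=\log n$. Since $V_K\le Cn$ and $|h|_1^2\le p|h|^2$, all $\hat\Sigma_k$ with $|k|\le K$ are at least $\kappa I/4$, except with probability $C/n$. The identity (9) holds here as well. The risk is therefore at most
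$$CV_K/n+M^2K^{-2s}+C/n,$$
which proves the claim by Step 1. For an index $K'\ge2$ in the definition of $\psi_n$, take $K=\lfloor K'/2\rfloor$. For $K'=1$, use the zero estimator. Thus $\mathcal R_n(s)\le C\psi_n$.

*Step 3: the cost of shifting one frequency.* Let $g$ be a real trigonometric polynomial with frequencies $\pm k$ only, where $k\ge1$. We claim that
$$\mathrm{KL}\{\mathcal L(\varepsilon_t+g),\mathcal L(\varepsilon_t)\}\le C|g[k]|^2/f(2\pi k).\tag{10}$$
By the Cameron–Martin theorem, shifting the process on the whole line by a real function $\int e^{i\omega\tau}\phi(\omega)d\omega$ gives divergence $\frac12\int|\phi|^2/f$. Restriction to $[0,1]$ cannot increase the divergence.

Choose a smooth, compactly supported real function $\chi(\tau)=\int e^{i\omega\tau}\phi_0(\omega)d\omega$ that equals one on $[0,1]$, and shift by $\chi g$. Then
$$\phi(\omega)=g[k]\phi_0(\omega-2\pi k)+\overline{g[k]}\phi_0(\omega+2\pi k).$$
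By C4 and the evenness of $f$, $1/f(\pm2\pi k+u)\le C_f(1+|u|)^b/f(2\pi k)$. Since $\phi_0$ decays faster than any power, (10) follows.

*Step 4: lower bound.* We use Assouad's method (Tsybakov 2009, Chapter 2). Fix a finite $K$ and a small $c_0>0$, and put
$$\rho_k^2=c_0\,k^2f(2\pi k)\min\{1/n,\ K^{-2s}/N_K\},\qquad1\le k\le K .$$
For $\sigma\in\{-1,1\}^K$, let $\beta_1^\sigma[\pm k]=\sigma_k\rho_k$, with all other coefficients and kernels zero. Since $\sum_k\rho_k^2\le c_0K^{-2s}$, all these parameters lie in $\mathcal B_s$ when $c_0$ is small.

To handle the stationary initial values, reveal $(\varepsilon_t)_{t\le-p}$ in addition to the data. This can only reduce the minimax risk, and the law of these variables does not depend on $\sigma$. Under $\sigma$ they determine $Y_{-p}=Y_{-p}^\sigma$ through (5). The $l$-th Fourier coefficient of this curve depends on $\sigma$ only through $\beta_1^\sigma[l]$.

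Given the revealed variables and the earlier observations, $Y_t$ has the innovation law shifted by $\beta_1^\sigma*Y_{t-1}$. Suppose $\sigma$ and $\sigma'$ differ only at $k$. The two shifts then differ by a function $g_t$ with frequencies $\pm k$ only, where
$$|g_t[k]|=2\rho_k|Y_{t-1}[k]|\quad(t>1-p),\qquad|g_{1-p}[k]|=\rho_k\big|Y_{-p}^\sigma[k]+Y_{-p}^{\sigma'}[k]\big| .$$
By Lemma S1, $E|g_t[k]|^2\le C\rho_k^2/k^2$. The chain rule and (10) bound the divergence between the two laws by
$$\frac{C(n+p)\rho_k^2}{k^2f(2\pi k)}\le Cc_0 .$$
For small $c_0$, Pinsker's inequality makes their total variation distance at most $1/2$.

Given any estimator, guess $\sigma_k$ by the sign of $\operatorname{Re}\check\beta_1[k]$. For uniformly distributed $\sigma$, this guess is wrong with probability at least $1/4$. A wrong guess contributes at least $\rho_k^2$ to the loss. Hence
$$\mathcal R_n(s)\ge\frac{c_0}4\sup_{K<\infty}\min\{N_K/n,\ K^{-2s}\}.$$

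It remains to compare this supremum with $\psi_n$. Let $K_0$ be the least finite $K$ with $N_K/n\ge K^{-2s}$.

- If there is no such $K$, the supremum is $N_\infty/n\ge\psi_n$.
- If $K_0=1$, the supremum is at least one, while $\psi_n\le1+N_1$.
- If $K_0\ge2$, the supremum is at least $K_0^{-2s}$, while $\psi_n\le2(K_0-1)^{-2s}\le2^{1+2s}K_0^{-2s}$.

Thus $\mathcal R_n(s)\asymp\psi_n$. If $N_\infty<\infty$, then $N_1/n\le\psi_n\le N_\infty/n$. If $N_\infty=\infty$, then $n\psi_n\to\infty$, and $\psi_n\ge1$ when $s=0$. This proves (a).

*Step 5: part (b).* Repeat Step 4 with $K=\lfloor n^{1/(2s+1)}\rfloor$ and $\rho_k^2=c_0/n$. Since $\beta_1^\sigma[k]$ is real, the sine and cosine coefficients at frequency $k$ follow separate scalar autoregressions. Each of the two coefficients of $g_t$ therefore has second moment at most $C\rho_k^2$ times the corresponding innovation variance. By independence of the innovation coefficients, the divergence is at most $C(n+p)\rho_k^2\le Cc_0$. The same testing argument gives $\mathcal R_n(s)\ge c_0K/(4n)$. ∎
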